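# Learning Timed Automata Passively at the Cost of Their Zone Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majumdar, Mukherjee and Raskin learn event-recording automata (ERA) from symbolic timed words. Their characteristic sets consist of region words and can be exponentially large, and they ask whether general symbolic words allow small ones. We show that every deterministic timed automaton, event-recording or not, has a characteristic set of size polynomial in the automaton and in two zone graphs: its forward graph and the backward graph of its self-product. From any correctly labelled superset, our algorithm returns a deterministic automaton for the target language. It is not told the maximal constant, and for each fixed number of clocks it runs in polynomial time, with constants in binary. We also prove that neither zone graph can be dropped from the bound, for any learner, even for ERA over two events.

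## 1 Introduction

Model checkers for timed automata [AD94] are practical because they work with zones. The number of regions grows with the numerical values of the timing constants, whereas the number of zones does not change when all constants are multiplied by a thousand. For passive learning with several clocks, the known completeness guarantees still count regions.

Majumdar, Mukherjee and Raskin [MMR25] proposed a setting in which zones ought to help. An engineer describes allowed and forbidden scenarios by *symbolic timed words*, that is, sequences of events with clock guards. Their algorithm LEAP generalizes these scenarios to an event-recording automaton [AFH99], and few scenarios suffice in their experiments. Their completeness theorem, however, needs region words and a known maximal constant. They leave open whether small symbolic characteristic sets exist.

**An example.** Consider an automaton from [MMR25], with its constants replaced by arbitrary integers $c,c'\ge1$:
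$$q_0\xrightarrow{a}q_1,\qquad q_1\xrightarrow{b,\ x_a=c}q_2,\qquad q_2\xrightarrow{a,\ x_b\le c'}q_1. \tag{1}$$
All three states accept. The first $a$ may occur at any time, so LEAP needs $\Omega(\max(c,c'))$ distinct letters if it is given region words. Our characteristic set has a constant number of words, each of length at most four, for all $c$ and $c'$.

**Context and contributions.** A sample is *characteristic* for a language and a learner if the learner identifies the language from every correctly labelled superset [Gol78, dlH97]. The supersets are the difficulty. They may contain scenarios with other guards, other constants and too little evidence, and the learner cannot tell which words form the characteristic set.

Our main result applies to all deterministic timed automata (DTA). A symbolic letter then also specifies which clocks it resets.

**Theorem 1.** *There is an algorithm ZIP, whose input is an alphabet, a set of $\kappa$ clocks and a symbolic sample, with the following properties.*

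1. *Let $A$ be a DTA over these clocks, with $n$ states and $m$ transitions. Suppose that some forward zone exploration of $A$ generates $f$ zones, and some backward zone exploration of its self-product generates $b$ zones. From these explorations one can compute in polynomial time a sample $T$ of at most $f(m+1)(2b+n)$ words, each of length at most $f+b$. On every sample that contains $T$ and agrees with $L(A)$, ZIP returns a DTA for $L(A)$.*
2. *For each fixed $\kappa$, ZIP runs in time polynomial in the size of its input, with constants in binary.*
3. *If all sample words are event-recording, the returned automaton is an ERA.*

We also show that no learner has characteristic sets polynomial in the size of $A$ and just one of $f$ and $b$ (Theorem 14). So the question of [MMR25] has a negative answer when size is measured against the automaton, and a positive one when it is measured against the zone graphs.

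ZIP (Zone-based Inference, Passively) identifies two words only when a counting argument shows that the target has no residual language left over to distinguish them. There can be exponentially many residuals even up to the symmetries of time, so ZIP counts them in zone-shaped blocks. Section 3 describes the algorithm, Section 4 bounds its running time, Section 5 proves completeness, and Section 6 gives the lower bounds.

**Related works.** Verwer, de Weerdt and Witteveen [VWW11] proved that one-clock DTA are identifiable in polynomial time and data from concrete words, and that two-clock DTA are not. Our lower bounds follow their method of long distinguishing words. Polynomial characteristic sets are also known for symbolic automata over monotonic algebras [FFZ22, LH26], whose guards do not relate different positions of a word. The active learners for multi-clock DTA in [Wag23, TZA24] have region-based bounds. Grinchtein, Jonsson and Leucker [GJL10] actively learn a zone-like normal form of event-deterministic ERA. We know of no earlier passive learner for multi-clock DTA, or for all deterministic ERA, with a zone-based guarantee.

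Several ingredients are borrowed:

- Our sample is a symbolic form of the W-method [Vas73, Cho78], whose timed version in [SVD01] uses a grid. The link between test suites and inference is studied in [BGJ+05].
- Inference is viewed as graph colouring in [CN97, HV10], and we take the term *apartness* from [VGRW22].
- Time automorphisms and least supports come from [BL12, BKL14].
- Counting uses the weighted Lovász number [Lov79, GLS88] and Barvinok's algorithm [Bar94].

## 2 Preliminaries

**Timed and symbolic words.** Fix a finite alphabet $\Sigma$ and a set $X$ of $\kappa$ clocks. A *timed word* is a finite sequence of pairs $(\sigma,d)$, where $d\in\mathbb R_{\ge0}$ is the delay before the event $\sigma$. A *valuation* is a map $X\to\mathbb R_{\ge0}$. A *guard* is a conjunction of atoms $x\bowtie c$, with $c\in\mathbb N$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$. A *symbolic letter* is a triple $\ell=(\sigma,g,R)$ of an event, a guard and a set $R\subseteq X$.

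A symbolic word $w=(\sigma_1,g_1,R_1)\cdots(\sigma_j,g_j,R_j)$ *reads* $(\sigma_1,d_1)\cdots(\sigma_j,d_j)$ *from* $v_0$ if $v_{i-1}+d_i\models g_i$ for all $i$, where $v_i=(v_{i-1}+d_i)[R_i:=0]$. Let $[\![w]\!]$ be the set of timed words that $w$ reads from the zero valuation. For $t\in[\![w]\!]$, let $\mathrm{val}_w(t)$ be the final valuation, and put
$$\mathrm{Post}(w)=\{\mathrm{val}_w(t): t\in[\![w]\!]\}.$$
The word $w$ is *consistent* if $[\![w]\!]\neq\emptyset$.

**Automata.** A *timed automaton* $A$ is a finite automaton over symbolic letters. Its language $L(A)$ is the union of $[\![w]\!]$ over the words $w$ labelling accepting paths. It is a *DTA* if, for each state and event, the outgoing guards partition the valuations. In examples, omitted transitions go to a rejecting sink.

A letter is *event-recording* if clocks are named after events and a letter on $\sigma$ resets exactly $\{x_\sigma\}\cap X$. An *ERA* uses only such letters, and we omit their resets. Taking one clock for every event gives the setting of [MMR25].

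We write $L(q,v)$ for the language accepted from the configuration $(q,v)$. The *residuals* of a language $L$ are the sets $t^{-1}L=\{s: ts\in L\}$. For a DTA, they are exactly the languages of the reachable configurations.

**Samples.** A *sample* $S$ is a finite set of symbolic words, each labelled positive or negative. It *agrees* with $L$ if $[\![w]\!]\subseteq L$ for every positive $w$ and $[\![w]\!]\cap L=\emptyset$ for every negative $w$. We assume that no positive word shares a timed word with a negative one. Inconsistent words are discarded.

**Bounds.** A *bound* is a map $k:X\to\mathbb N\cup\{-1\}$. Write $v\equiv_k v'$ if, for each clock $x$, the values $v(x)$ and $v'(x)$ are equal or both exceed $k(x)$.

A triple $(k,(\sigma,g,R),k')$ is *compatible* if $c\le k(x)$ for each atom $x\bowtie c$ of $g$, and $k'(x)\le k(x)$ for each $x\notin R$. In that case, for $v\equiv_kv'$ and $d\ge0$,
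$$v+d\models g\iff v'+d\models g,\qquad (v+d)[R:=0]\equiv_{k'}(v'+d)[R:=0]. \tag{2}$$
For a DTA, let $(k_q)_q$ be the least family of bounds that makes all transitions compatible [BBFL03]. By (2), $v\equiv_{k_q}v'$ implies $L(q,v)=L(q,v')$.

**Covers.** If $u$ labels a path from the initial state of a DTA, let $q(u)$ be the last state of that path.

**Definition 2.** A *forward cover* of a DTA is a finite set $U$ of consistent labels of paths from the initial state, with $\varepsilon\in U$, that has the following property. Suppose $u\in U$, the letter $\ell$ labels a transition from $q(u)$ to $q$, and $u\ell$ is consistent. Then there is $u'\in U$ with $q(u')=q$ such that every $v\in\mathrm{Post}(u\ell)$ satisfies $v\equiv_{k_q}v'$ for some $v'\in\mathrm{Post}(u')$. We write $U^+$ for $U$ together with all these words $u\ell$.

A *backward cover* is a finite set $Z$ of paths, containing the empty path at each state, that has the following property. Any two reachable configurations with different languages are distinguished by a timed word whose runs from both configurations follow paths in $Z$.

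Multiplying all constants by a positive integer maps covers to covers. The usual zone algorithms compute covers, as we now recall.

A *forward exploration* builds a tree of non-empty, time-elapsed zones from the initial zone, applying maximal-constant extrapolation with the bounds $k_q$. Each node is either expanded, or has its zone included in that of an expanded node with the same state. We use one property of extrapolation: each valuation that it adds is $\equiv_{k_q}$-equivalent to one already present [BBLP06].

The *self-product* runs two copies of $A$, with disjoint clocks, on one timed word. A *backward exploration* starts from all pairs of an accepting and a rejecting state, with arbitrary valuations. It computes exact predecessors and uses the same inclusion rule. Both explorations terminate, and any search order is allowed.

**Lemma 3.** *A forward exploration with $f$ nodes gives a forward cover of at most $f$ words, each shorter than $f$. A backward exploration with $b$ nodes gives a backward cover of at most $2b+n$ paths, each of length at most $b$.*

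*Proof.* Let $U$ consist of the labels of the paths to all nodes of the forward tree. Write $\uparrow$ for time elapse. By (2) and induction, the zone $D_u$ of node $u$ contains $\mathrm{Post}(u){\uparrow}$, and each of its members is $\equiv_{k_{q(u)}}$-equivalent to a member of $\mathrm{Post}(u){\uparrow}$. In particular, $u$ is consistent.

Given $u\in U$, choose an expanded node $u_0$ with the same state and $D_u\subseteq D_{u_0}$. If $u\ell$ is consistent, then (2) shows that each valuation in $\mathrm{Post}(u\ell)$ is equivalent to one in $\mathrm{Post}(u_0\ell)$. So $u'=u_0\ell$ belongs to $U$ and is as required.

Each backward node determines a pair of paths with opposite verdicts. Its zone consists of the pairs of valuations from which these paths read a common timed word. Up to swapping components, the zones together contain all inequivalent pairs of configurations. Let $Z$ consist of these paths and the empty paths. ∎

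**Cliques and colourings.** Consider a finite graph with positive integer vertex weights. Let $\omega$ be the largest total weight of a clique. Let $\chi$ be the least number of colours needed to give each vertex as many colours as its weight, with disjoint sets on adjacent vertices.

**Theorem 4** ([Lov79], [GLS88, Section 9.3]). *An integer $\tau$ with $\omega\le\tau\le\chi$ can be computed in polynomial time, with weights in binary.*

To obtain $\tau$, approximate the weighted Lovász number of the complement graph within $1/4$ and round to the nearest integer. For the empty graph, $\tau=0$.

## 3 A passive learning algorithm for DTA

### 3.1 The conflict graph

A *point* of a sample $S$ is a pair $(u,v)$ with $u\in S$ and $v\in\mathrm{Post}(u)$. We say that it lies *over* $u$. Two points $(u,v)$ and $(u',v')$ are *apart* if there are words $uz,u'z'\in S$ with opposite labels and a timed word that is read by $z$ from $v$ and by $z'$ from $v'$. No point is apart from itself.

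The *order type* of a valuation $v$ records all comparisons among $0$, $\frac12$ and the fractional parts of the values $v(x)$. The number $\frac12$ is needed in Lemma 10.

A *vertex* is a class of points that have the same word $u$, the same order type $o$ and the same vector $\mathbf n\in\mathbb N^\kappa$ of integer parts. Two vertices are *adjacent* if every point of one is apart from every point of the other. This *conflict graph* is usually infinite.

### 3.2 Blocks and certified sets

Well-order the vertices, first by $(u,o)$ in any fixed order and then lexicographically by $\mathbf n$. For $u\in S$, define
$$\begin{aligned}
\mathrm{Far}_u&=\{y: y\text{ is adjacent to every vertex over }u\},\\
\mathrm{First}_u&=\{y: y\text{ is adjacent to every vertex over }u\text{ that precedes }y\}.
\end{aligned}$$
Put two vertices in the same *cell* if they lie over the same word and belong to the same sets $\mathrm{Far}_u$ and $\mathrm{First}_u$, for all $u\in S$. A *block* is a cell that is a finite clique.

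Let $Y$ be a union of cells. Form a weighted graph on the blocks contained in $Y$. The weight of a block is its number of vertices, and two blocks are joined when all pairs of vertices between them are adjacent. Let $\tau(Y)$ be the integer that Theorem 4 assigns to this graph. Write $\tau_S$ for its value when $Y$ is the whole conflict graph.

For $E\subseteq S$, put $\mathrm{Far}(E)=\bigcap_{u\in E}\mathrm{Far}_u$. Let $\mu(E)$ be the number of vertices over $E$ that lie in $\bigcap_{u\in E}\mathrm{First}_u$.

**Definition 5.** A set $E\subseteq S$ is *certified* if non-apartness is transitive on the points over $E$, and
$$\mu(E)+\tau(\mathrm{Far}(E))=\tau_S.$$

Informally, $\tau_S$ counts the kinds of behaviour in the target, $\tau(\mathrm{Far}(E))$ counts kinds that cannot occur over $E$, and $\mu(E)$ counts those visibly present over $E$. Equality leaves no room for a further kind hidden over $E$.

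### 3.3 The algorithm ZIP

Let $C$ consist of $-1$ and the constants occurring in $S$. Let $k^*$ be the bound with constant value $\max C$.

1. **States.** Take all pairs $(u,k)$ with $u\in S$ and $k:X\to C$. Such a state accepts if $u$ is positive. The initial state is $(\varepsilon,k^*)$.
2. **Transitions.** Add $(u,k)\xrightarrow{\ell}(u',k')$ whenever all of the following hold:
   - (a) $u\ell\in S$ and $(k,\ell,k')$ is compatible;
   - (b) $\{u\ell,u'\}$ is certified;
   - (c) for each point $(u\ell,v)$ there is a point $(u',v')$, not apart from it, with $v\equiv_{k'}v'$.
3. **Pruning.** A state $(u,k)$ is *blocked* if, for some $\sigma\in\Sigma$, $v\in\mathrm{Post}(u)$ and $d\ge0$, no outgoing $\sigma$-transition has a guard satisfied by $v+d$. Repeatedly delete blocked states and their incident transitions. Fail if the initial state is then absent.
4. **Resolving choices.** For each state and event, order the remaining transitions and subtract from each guard all earlier guards. Split each resulting set into disjoint guards. Send the uncovered valuations to a rejecting sink, and return the resulting DTA.

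All resets outside the sink transitions come from sample letters. Choosing event-recording resets for the sink transitions gives part 3 of Theorem 1.

**Example 6.** Write $\ell_1,\ell_2,\ell_3$ for the letters in (1). The set $U=\{\varepsilon,\ell_1,\ell_1\ell_2,(b,\top)\}$ is a forward cover, and the paths of length at most one form a backward cover. The language has four residuals. For the sample of Definition 9 below, $\tau_S=4$. The set $\{\ell_1\ell_2\ell_3,\ell_1\}$ is certified because $1+3=4$, and this creates the loop.

Now add the positive word $u=\ell_1\ell_2(a,x_b=0)$, with no extensions. Nothing in the sample separates $u$ from $\varepsilon$, although their residuals differ. The set $\mathrm{Far}(\{u,\varepsilon\})$ contains only vertices over negative words, and these all have the empty residual. The count is $1+1<4$, so ZIP does not identify $u$ with $\varepsilon$.

### 3.4 Comparing ZIP with LEAP

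LEAP, like RPNI [OG92], performs a merge unless the sample refutes it. Its characteristic sets therefore put evidence on the shortest prefixes, which are processed first. A zone cover need not use shortest prefixes, and Proposition 15 shows that insisting on them can cost exponentially many symbolic words. ZIP succeeds with every pair of covers, without having to locate them in the sample.

## 4 Complexity results

A *difference formula* is a Boolean combination of atoms $x\bowtie c$ and $x-y\bowtie c$, with integers $c$ written in binary.

**Lemma 7.** *For difference formulas in a fixed number of variables, over $\mathbb R$ or over $\mathbb Z$, the following tasks take polynomial time:*

1. *partitioning the space into non-empty conjunctions on which all formulas of a given list are constant;*
2. *eliminating a quantifier;*
3. *over $\mathbb Z$, counting the solutions or reporting that there are infinitely many.*

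*Proof.* (1) There is a bounded number of terms $x$ and $x-y$. For each term, the constants divide the line into linearly many points and open intervals. Enumerate all ways to choose one such part per term, and keep the satisfiable choices.

(2) By (1), it suffices to eliminate an existential quantifier from a conjunction. Compare each lower bound on the variable with each upper bound. Over $\mathbb Z$, first make all inequalities non-strict. The bounds are then integers, so the elimination is exact.

(3) Sum over the parts given by (1). A non-empty part is the set of integer points of a rational polyhedron, and it is infinite if the polyhedron is unbounded. Otherwise apply Barvinok's algorithm, which counts the integer points of a rational polytope of fixed dimension in polynomial time [Bar94]. ∎

**Theorem 8.** *For each fixed $\kappa$, ZIP runs in polynomial time.*

*Proof.* Introduce a variable for each timestamp of a word, for its start time, and for the last reset of each clock before it starts. Every guard becomes a conjunction of difference constraints on these variables. Such a system can be projected onto chosen variables by a shortest-path computation. This gives, in polynomial time, a difference formula for $\mathrm{Post}(u)$. It also gives one for the pairs $(v,v')$ from which two given suffixes read a common word. Apartness over $u,u'$ is a disjunction of polynomially many formulas of the latter kind.

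Once the order of the fractional parts is fixed, a difference formula on valuations becomes a difference formula on their integer parts. Thus the vertices with given $(u,o)$ are described by a formula in $\mathbf n$. For given $(u,o)$ and $(u',o')$, adjacency is described by a formula in $(\mathbf n,\mathbf n')$. It is the conjunction of the apartness conditions over the boundedly many joint order types that extend $o$ and $o'$.

Eliminating $\kappa$ quantifiers gives formulas for $\mathrm{Far}_u$ and $\mathrm{First}_u$. By Lemma 7(1), there are polynomially many cells, and they can be listed. Testing whether a cell is a clique, or whether two blocks are joined, involves $2\kappa$ variables. Lemma 7(3) computes the weights and the numbers $\mu(E)$, which have polynomially many bits when finite. Theorem 4 then gives the values of $\tau$. Only sets $E$ of size at most two are needed.

Transitivity of non-apartness, condition (c) and blockedness are first-order properties with $O(\kappa)$ real variables. For blockedness, use the zone $\mathrm{Post}(u){\uparrow}$. There are $|S|\,|C|^\kappa$ states. Finally, Lemma 7(1), applied only to the terms $x$, performs the splitting in step 4. ∎

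If $S$ contains no characteristic set, ZIP may fail or return an automaton that disagrees with $S$. Disagreement is an NP property: guess a sample word and a path with the opposite verdict, and solve their joint constraints. So one SMT call, with the prefix tree of the positive words as a fallback, guarantees agreement on all samples, as in LEAP. This check is unnecessary under the hypotheses of Theorem 1.

## 5 Completeness of ZIP

Fix a DTA $A$ with language $L$, a forward cover $U$ and a backward cover $Z$.

**Definition 9.** The sample $T(U,Z)$ consists of all consistent words $uz$, where $u\in U^+$ and $z$ labels a path of $Z$ starting at $q(u)$. Such a word is positive if the path ends in an accepting state, and negative otherwise.

Since $A$ is deterministic, this sample agrees with $L$. It contains $U^+$ because $Z$ contains the empty paths. Throughout this section, $S$ is any sample that contains $T(U,Z)$ and agrees with $L$.

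For a point $p=(u,v)$, define the non-empty set
$$\mathrm{Res}(p)=\{t^{-1}L: t\in[\![u]\!],\ \mathrm{val}_u(t)=v\}.$$
It can be infinite, since the guards and resets of an added word need not resemble those of $A$. Nevertheless,
$$p\text{ and }p'\text{ are apart}\implies \mathrm{Res}(p)\cap\mathrm{Res}(p')=\emptyset. \tag{3}$$
Indeed, the timed word witnessing apartness belongs to every residual on the positive side and to none on the negative side.

**Symmetries of time.** Let $G$ be the group of increasing bijections $\pi:\mathbb R\to\mathbb R$ with $\pi(0)=0$ and $\pi(x+1)=\pi(x)+1$. For every integer $c$,
$$x-y\bowtie c\iff\pi(x)-\pi(y)\bowtie c. \tag{4}$$
Regard $0$ as the present moment. The group acts on a continuation $s$ by placing its start at $0$ and applying $\pi$ to its timestamps. It acts on sets of continuations elementwise. It acts on a prefix $t$ by placing its end at $0$ and applying $\pi$ to its timestamps and its start time; we write the result as $\pi\bullet t$. On valuations, put $(\pi v)(x)=-\pi(-v(x))$.

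Every guard compares the difference of two times with an integer. Hence (4) gives the following facts:

- If $t\in[\![u]\!]$, then $\pi\bullet t\in[\![u]\!]$ and $\mathrm{val}_u(\pi\bullet t)=\pi\,\mathrm{val}_u(t)$.
- A word $z$ reads $s$ from $v$ if and only if it reads $\pi s$ from $\pi v$.
- $(\pi\bullet t)^{-1}L=\pi(t^{-1}L)$ and $L(q,\pi v)=\pi L(q,v)$.

So $G$ acts on points and on residuals, preserves apartness, and satisfies $\mathrm{Res}(\pi p)=\pi\,\mathrm{Res}(p)$.

Let $H\le G$ be the stabilizer of $\frac12$. Two valuations lie in one $H$-orbit exactly when they have the same integer parts and order type, as piecewise linear interpolation shows. The vertices of the conflict graph are therefore the $H$-orbits of points.

Call an $H$-orbit of residuals a *colour*. If $M$ is the largest constant of $A$, every residual has the form $L(q,v)$ with all clock values at most $M+1$. Hence the number $N$ of colours is finite.

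The next lemma shows that counting colours is enough to control individual residuals.

**Lemma 10.** *Let $\mathcal R$ be a $G$-invariant set of residuals, and let $\varphi:\mathcal R\to\mathcal C$ be a $G$-equivariant surjection onto a $G$-set. If $\mathcal R$ and $\mathcal C$ have equally many $H$-orbits, then $\varphi$ is injective.*

*Proof.* A finite set $F\subset(0,1)$ *supports* a residual $r$ if every $\pi\in G$ that fixes $F$ pointwise also fixes $r$. The residual $L(q,v)$ is supported by the non-zero fractional parts of the numbers $-v(x)$.

We first recall why least supports exist. Suppose that $F$ and $F'$ support $r$, and that $a\in F\setminus F'$. Put $F_0=F\setminus\{a\}$, and let $\pi$ fix $F_0$ pointwise. We show that $\pi r=r$. This is clear if $\pi(a)=a$. Otherwise, choose $\rho\in G$ that fixes $F_0\cup F'$ pointwise and moves $a$ slightly towards $\pi(a)$. Then $\rho(a)$ and $\pi(a)$ lie in the same component of $(0,1)\setminus F$. So some $\gamma\in G$ fixes $F$ pointwise and sends $\rho(a)$ to $\pi(a)$. Now $\gamma\rho$ and $\pi$ agree on $F$, which gives $\pi r=\gamma\rho r=r$. Thus $F_0$ supports $r$.

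It follows that a minimal support is contained in every support. Denote it by $\mathrm{supp}(r)$. Then $\mathrm{supp}(\pi r)=\pi(\mathrm{supp}(r))$.

By the hypothesis, $\varphi$ induces a bijection between two finite sets of $H$-orbits. Suppose $\varphi(r)=\varphi(r')$, and let $\theta\in(0,1)$. Choose $\gamma\in G$ with $\gamma(\theta)=\frac12$. Since $\varphi(\gamma r)=\varphi(\gamma r')$, there is $h\in H$ with $\gamma r'=h\gamma r$. So $r'=\pi_\theta r$, where $\pi_\theta=\gamma^{-1}h\gamma$ fixes $\theta$. Therefore $\theta\in\mathrm{supp}(r)$ if and only if $\theta\in\mathrm{supp}(r')$.

As $\theta$ was arbitrary, the two supports are equal. The increasing map $\pi_{1/2}$ sends this finite set onto itself, so it fixes the set pointwise. Hence $r'=\pi_{1/2}r=r$. ∎

The *colours of a vertex* are the colours of the residuals in $\mathrm{Res}(p)$, over all its points $p$.

**Lemma 11.**

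1. *Adjacent vertices have no colour in common.*
2. *Each point over $U^+$ has exactly one residual, and two such points are apart exactly when their residuals differ. Each vertex over $U^+$ has exactly one colour, and two such vertices are adjacent exactly when their colours differ.*
3. *Every colour occurs on a vertex over $U$.*

*Proof.* (1) Suppose $r\in\mathrm{Res}(p)$ and $hr\in\mathrm{Res}(p')$, with $h\in H$. Then $hp$ lies in the same vertex as $p$, and $hr\in\mathrm{Res}(hp)\cap\mathrm{Res}(p')$. By (3), $hp$ and $p'$ are not apart.

(2) For $u\in U^+$, determinism gives $\mathrm{Res}(u,v)=\{L(q(u),v)\}$. Let $(u,v)$ and $(u',v')$ be such points with different residuals. The backward cover gives paths $z,z'$ with opposite verdicts that read a common timed word from $v$ and $v'$. The words $uz$ and $u'z'$ are then consistent, so they belong to $S$ and witness apartness. The converse is (3). The statement about vertices follows from this and part 1.

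(3) Let $A$ reach $(q,w)$ on a timed word $t$. By Definition 2, (2) and induction on the length of $t$, there are $u\in U$ and $v\in\mathrm{Post}(u)$ with $q(u)=q$ and $v\equiv_{k_q}w$. The residual of $(u,v)$ is $t^{-1}L$. ∎

**Lemma 12.**

1. *Every non-empty set $E\subseteq U^+$ is certified.*
2. *Let $E\subseteq S$ be any certified set. If two points $p,p'$ over $E$ are not apart, then $\mathrm{Res}(p)$ and $\mathrm{Res}(p')$ are the same singleton.*

*Proof.* Choose one colour for each vertex, among its own colours. By Lemma 11(1), this is a proper colouring. Each block receives as many colours as its weight, and joined blocks receive disjoint sets. So Theorem 4 bounds $\tau(Y)$ by the number of colours occurring in $Y$.

In particular, $\tau_S\le N$. If $c(E)$ denotes the number of colours occurring over $E$, then Lemma 11(1) also gives
$$\tau(\mathrm{Far}(E))\le N-c(E). \tag{5}$$

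Let $\Omega$ be the set of vertices over $U$ that lie in $\bigcap_{u\in U}\mathrm{First}_u$. By Lemma 11, $\Omega$ consists of the first vertex over $U$ of each colour. It is therefore a clique of size $N$. By its definition it is a union of cells, and these cells are finite cliques, hence blocks. Theorem 4 now gives $\tau_S=N$.

(1) Let $E\subseteq U^+$. By Lemma 11(2), non-apartness is transitive over $E$, and $\mu(E)=c(E)$. The set $\Omega\cap\mathrm{Far}(E)$ consists of the members of $\Omega$ whose colours do not occur over $E$. It is a clique of size $N-c(E)$ and a union of blocks. So equality holds in (5), and $E$ is certified.

(2) Non-apartness is a $G$-invariant equivalence relation on the points over $E$. Let $\mathcal C$ be its set of classes. Two vertices over $E$ are non-adjacent exactly when they determine the same $H$-orbit of $\mathcal C$. Thus $\mu(E)$ is the number of $H$-orbits of $\mathcal C$.

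Let $\mathcal R$ be the union of the sets $\mathrm{Res}(p)$ for points $p$ over $E$. It is $G$-invariant and has $c(E)$ orbits under $H$. Map $r\in\mathcal R$ to the class of any point $p$ over $E$ with $r\in\mathrm{Res}(p)$. By (3), this defines a map $\varphi:\mathcal R\to\mathcal C$. It is surjective and $G$-equivariant, so $\mu(E)\le c(E)$.

On the other hand, certification and (5) give
$$\mu(E)=N-\tau(\mathrm{Far}(E))\ge c(E).$$
By Lemma 10, $\varphi$ is injective, which is the claim. ∎

**Lemma 13.** *The initial state survives pruning. Moreover, on every timed word $t$, the returned DTA reaches a state $(u,k)$ and a valuation $w$ for which there is $t'\in[\![u]\!]$ with*
$$t'^{-1}L=t^{-1}L\qquad\text{and}\qquad \mathrm{val}_u(t')\equiv_k w.$$

*Proof.* Obtain $\hat k_q$ from $k_q$ by rounding each value down to a member of $C$. This preserves compatibility for all letters occurring in $S$. Also, $\equiv_{k_q}$ implies $\equiv_{\hat k_q}$. Consider the states $(u,\hat k_{q(u)})$ for $u\in U$, together with $(\varepsilon,k^*)$.

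Let $(u,k)$ be one of these states, and take $\sigma\in\Sigma$, $v\in\mathrm{Post}(u)$ and $d\ge0$. The automaton $A$ has a $\sigma$-transition from $q(u)$ whose guard holds at $v+d$. Let $\ell$ be its letter. Then $u\ell\in U^+$, and Definition 2 supplies a word $u'\in U$. We check that step 2 adds
$$(u,k)\xrightarrow{\ell}(u',\hat k_{q(u')}).$$
Condition (a) holds by the choice of bounds. Condition (b) holds by Lemma 12(1). For (c), the valuations matched by the cover are $\equiv_{k_{q(u')}}$-equivalent. They give equal residuals, so their points are not apart. Thus none of these states can be the first of them to be deleted, and all survive.

We prove the second statement by induction on the length of $t$. For $t=\varepsilon$, take $t'=\varepsilon$. Assume the statement for $t$, put $v=\mathrm{val}_u(t')$, and consider a next letter $(\sigma,d)$.

Since $(u,k)$ is not blocked, some remaining $\sigma$-transition is enabled at $v+d$. By (a) and (2), it is also enabled at $w+d$. So the returned DTA avoids the sink and follows a restriction of some transition $(u,k)\xrightarrow{\ell}(u',k')$ from step 2. Let $w'$ be the new valuation.

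By (2), the word $t_1=t'(\sigma,d)$ belongs to $[\![u\ell]\!]$, and $v_1=\mathrm{val}_{u\ell}(t_1)$ satisfies $v_1\equiv_{k'}w'$. The words $t_1$ and $t(\sigma,d)$ have the same residual. By (c), some point $(u',v')$ is not apart from $(u\ell,v_1)$ and satisfies $v'\equiv_{k'}v_1$. Choose $t''\in[\![u']\!]$ with $\mathrm{val}_{u'}(t'')=v'$. By (b) and Lemma 12(2), $t''$ has the same residual as $t_1$. So $t''$ is the required word. ∎

*Proof of Theorem 1.* Take the covers from Lemma 3 and put $T=T(U,Z)$. We have $|U^+|\le f(m+1)$ and $|Z|\le 2b+n$, and every word of $T$ has length at most $f+b$. Consistency of a word is a system of difference constraints, so $T$ is computable in polynomial time.

Let $S\supseteq T$ agree with $L$, and let $t$ be any timed word. With $u$ and $t'$ as in Lemma 13,
$$t\in L\iff t'\in L\iff u\text{ is positive}\iff\text{the returned DTA accepts }t.$$
This proves part 1. Part 2 is Theorem 8, and part 3 was shown in Section 3.3. ∎

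## 6 Lower bounds

**Theorem 14.** *For every learner and every $K\ge1$, there are two deterministic ERA over $\{a,b\}$, each of size $O(1+\log K)$, such that every characteristic set of either language contains a word longer than $K$. The first has a forward cover, and the second a backward cover, consisting of $O(1)$ paths of length at most two.*

*Proof.* Suppose two different languages agree on all timed words of length at most $K$. If both had characteristic sets containing only words of length at most $K$, the union of these sets would agree with both languages. The learner would then have to return both. So it suffices to give two such pairs of languages, one pair with small covers of each kind.

*Small forward covers.* Let $A_1$ have accepting state $q_2$ and transitions
$$q_0\xrightarrow{a}q_1,\qquad q_1\xrightarrow{a,\ x_a\le1}q_1,\qquad q_1\xrightarrow{b,\ x_a=0\,\wedge\,x_b=K}q_2.$$
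Obtain $B_1$ by putting the guard $x_b>0$ on the first transition. The words on which they differ begin at time $0$ and reach time $K$ in steps of at most $1$. Such words exist, and they are longer than $K$.

In both automata, the valuations after the first transition include all those obtained by then taking the loop. All bounds at $q_2$ and at the sink are $-1$. Hence one shortest path to each of the four states gives a forward cover.

*Small backward covers.* Let $A_2$ have accepting state $q_1$ and transitions
$$q_0\xrightarrow{a,\ x_a\le1}q_0,\qquad q_0\xrightarrow{b,\ x_b\le K}q_1.$$
Obtain $B_2$ by adding a $b$-transition from $q_0$ to $q_1$ with guard $x_a=0\wedge x_b>K$. Again the languages differ, and only on words longer than $K$.

A reachable configuration at $q_0$ has $x_a=0$ and some value $x_b=y$. If $y<y'$ and $y<K$, the word $(b,K-y)$ separates $y$ from $y'$ in both automata. In $B_2$, all values $y\ge K$ are equivalent. In $A_2$, the values $y>K$ have the empty language. The word $(b,0)$ separates each configuration at $q_0$ with a non-empty language from all configurations with the empty language. Finally, $\varepsilon$ separates $q_1$ from the other states. So the paths of length at most one form a backward cover of each automaton. ∎

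The same examples give the statement for explorations. In $A_1$ and $B_1$, the zone after the loop is subsumed, so $f=O(1)$.

For $A_2$ and $B_2$, the backward exploration also meets unreachable configurations. Consider two configurations at $q_0$ with different languages. If they are distinguished by a word starting with $b$, that word has length one. If they are distinguished by a word starting with $a$, then after this letter each is in the sink or at $q_0$ with $x_a=0$, which is the case treated above. The same reasoning applies to a pair involving the sink. Thus words of length at most two distinguish all inequivalent pairs. The exploration also records which side accepts. For configurations with $x_a=0$, the language shrinks as $x_b$ grows, so the short distinguishing word is accepted on the same side as any other. A breadth-first exploration therefore has $b=O(1)$.

Our last result explains why Theorem 1 cannot be obtained by compressing characteristic sets built on shortest prefixes.

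**Proposition 15.** *There are deterministic ERA $A_j$ with two clocks, whose size and covers are polynomial in $j$, with the following property. Suppose a sample agrees with $L(A_j)$ and, for every non-empty residual, some positive word contains an extension of a shortest timed word reaching that residual. Then the sample has at least $2^j$ words.*

*Proof.* Use the clocks $x_a$ and $x_c$, where the event $c$ always leads to the sink. Outside the sink, $x_c$ is therefore the total elapsed time. Put $K=2^{j+1}$ and $r_0=q_0$. For $1\le i\le j$, take the transitions
$$q_{i-1}\xrightarrow{a,\ x_a=0}q_i,\qquad q_{i-1}\xrightarrow{a,\ x_a=2^i}q_i,\qquad r_{i-1}\xrightarrow{b}r_i,\qquad r_i\xrightarrow{a}q_i.$$
From each of these states $p$, add a transition to the unique accepting state, on a private event $e_p$ with guard $x_c=K$.

The path $b^ia$ reaches $q_i$ with every valuation satisfying $x_a=0$. So a forward cover is given by $\varepsilon$, the paths $b^i$ and $b^ia$, one path to the accepting state and one path to the sink.

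In a reachable configuration at $q_i$ or $r_i$, the state and $x_c$ determine $x_a$. Its language is empty if $x_c>K$. Otherwise the word $(e_p,K-x_c)$, where $p$ is its state, distinguishes it from every other reachable configuration. So the paths of length at most one form a backward cover.

For each $0\le h<2^j$, the residual at $q_j$ with $x_c=2h$ has a unique shortest access word. This word has $j$ events $a$, and its delays give the binary expansion of $2h$. Its only accepted extension appends $e_{q_j}$ at time $K$. The language contains just $2^j$ words with event sequence $a^je_{q_j}$. Each set $[\![w]\!]$ is convex in the delays, so a positive word contains at most one of them. ∎

## 7 Discussion and future works

With symbolic examples, a deterministic timed automaton can be identified from data polynomial in its forward and backward zone graphs, for any number of clocks. The number and length of the examples do not change when the constants are rescaled. This gives a worst-case guarantee, for a different algorithm, of the insensitivity to constants that [MMR25] observed experimentally.

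Three limitations remain. The exponent of the running time depends on the number of clocks, and we have not implemented ZIP. The output is polynomial in the sample but need not be minimal. Finally, the bounds refer to a deterministic target, so they do not capture the succinctness that LEAP sometimes gains from nondeterminism. Unambiguous ERA are a natural next class to study.
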